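# Does More Weight Decay Mean Less Sharpness?

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments at the Edge of Stability suggest that, above a critical weight decay, the sharpness at which an MLP settles keeps falling as the weight decay $\gamma$ grows. We ask whether the sharpness of the global minimizer of the regularized squared loss must decrease with $\gamma$. For networks without biases, the answer depends on the architecture.

In fully connected linear networks with one output, at every depth and on all data, the top eigenvalue of the Neural Tangent Kernel (NTK) is nonincreasing, and linear stability at step size $\eta$ changes at most once for $\gamma\le1/\eta$. With several outputs and no bottleneck layer, this eigenvalue can rise, but only by a data-independent factor. For widely separated values of $\gamma$, the worst factor tends to an explicit constant, which is $(1+\sqrt2)/2$ at depth two and asymptotic to $D/\ln D$ at depth $D$.

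Convolutional networks obey no such law. For linear or ReLU CNNs with non-overlapping patches, at every depth, suitable data make the sharpness follow any prescribed positive continuous curve, to any accuracy, over a range of small $\gamma$.

## 1 Introduction

Since the ridge trace of Hoerl and Kennard [2], a standard way to understand a penalty has been to follow the minimizer as the penalty grows. Along this path the parameter norm can only fall. Curvature is commonly expected to fall with it:

*more weight decay should give a flatter solution.*

Saether, Kolic, Poggio and Beneventano [1] give evidence for this at the Edge of Stability (EoS). In their MLP, once $\gamma$ exceeds a critical value $\bar\gamma$, the sharpness settles below the threshold $2/\eta-\gamma$. Both this level and the top NTK eigenvalue then decrease with $\gamma$. Their CNN shows no such transition, and they leave the dependence on architecture open.

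To speak of *the* critical value presumes that stability, once gained, is not lost again. Fixed points of gradient descent with weight decay are stationary points of the regularized loss, whatever the step size. The presumption therefore concerns the regularization path, and we ask: *which functions of $\gamma$ can the sharpness of the minimizer be?*

Our results concern global minimizers of the regularized squared loss, in networks without biases.

- **With one output, the transition is unique.** In fully connected linear networks, the top NTK eigenvalue is nonincreasing in $\gamma$, and there is at most one stability transition in $(0,1/\eta]$. This holds at all depths and widths and for all data (Theorem 3.1).
- **With several outputs, there is a sharp constant.** Monotonicity fails for linear networks with two outputs. If there is no bottleneck layer, the rise of the top NTK eigenvalue is bounded independently of the data. We find the optimal bound as the ratio of the two decay values grows (Theorem 3.2).
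- **CNNs can follow any curve.** This holds for small $\gamma$ with linear or ReLU activation. It covers every depth for non-overlapping patches, and depth two for stride one with two input channels (Theorem 4.1). A two-layer linear CNN with filter size and stride $k$ can change stability $2^{k-2}$ times (Theorem 4.2).
- **The separation persists with ReLU.** Take one hidden ReLU layer, one output, and inputs symmetric under $x\mapsto-x$. The top NTK eigenvalue of an MLP rises by at most a factor of four (Proposition 3.3), while that of a CNN remains arbitrary.

## 2 Related Work

**Edge of Stability.** Linear stability limits the sharpness of the minima that gradient descent can select [5], and training often runs at this limit [3, 4]. In scale-invariant networks, weight decay induces a sharpness-reducing flow [6]. The model of [1] adds weight decay to the self-stabilization equations of [4]. Its coefficients are frozen at a reference point, so it does not determine how the minimizer of a network moves with $\gamma$.

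**Sharpness of Linear Networks.** Without weight decay, the least sharpness was bounded in [7, 8] and determined by Fang, Calhoun and Bi [9]. The latter also compute the sharpness of balanced minima, which is our formula (4). They compare balanced and flattest minima at $\gamma=0$ and obtain a ratio that grows with the condition number of the data. We compare two positive values of $\gamma$, and our bounds do not involve the data.

With weight decay, Ziyin, Li and Meng [10] reduce one-output networks to ridge regression, and Chen, Jiang and Wang [11] classify the critical points of matrix factorization. The closest work is that of Kamber and Parhi [12], who obtain the Hessian spectrum for regularized scalar factorization and a trace bound for matrix factorization. Factorization corresponds to white inputs, for which singular vectors do not move with $\gamma$. Their rotation under general inputs is the main difficulty here.

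**Regularization Paths.** The penalties that architectures induce on linear predictors are studied in [13, 14]. Mairal and Yu [15] show that a lasso path can have exponentially many segments. Our construction shares their device of appending one variable and one sample at a separated scale. We choose the scale so that the new variable carries almost all the curvature. Theorem 4.2 also uses Telgarsky's iterated tent map [16]. The output-layer norm, which drives Proposition 3.3, was used as an indicator of sharpness in [17].

## 3 Fully Connected Networks Limit the Rise in Sharpness

For data $(x_i,y_i)\in\mathbb R^d\times\mathbb R^K$, let
$$L(\theta)=\frac1{2n}\sum_{i=1}^n\|f(\theta,x_i)-y_i\|^2,\qquad L_\gamma=L+\frac\gamma2\|\theta\|^2 .$$
A *$\gamma$-minimizer* is a global minimizer of $L_\gamma$. Let $J$ be the Jacobian of the outputs divided by $\sqrt n$, and write $\nabla^2L=J^\top J+R$. The sharpness and the top NTK eigenvalue are
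$$S=\lambda_{\max}(\nabla^2L),\qquad \Lambda=\lambda_{\max}(JJ^\top).$$
A minimizer is *stable* at step size $\eta$ if $S+\gamma\le2/\eta$. For the ReLU $\phi$ we differentiate with the gates frozen, as automatic differentiation does, and take $\phi'(0)=1/2$.

Throughout this section, $0<\gamma_1<\gamma_2$ and $\theta_i$ is any $\gamma_i$-minimizer. Adding the two optimality inequalities gives
$$\|\theta_2\|\le\|\theta_1\|.\tag{1}$$

### 3.1 One Output and a Unique Transition

Consider $f(\theta,x)=W_D\cdots W_1x$ with $D\ge2$.

**Theorem 3.1 (Monotonicity).** *Let $K=1$. For all widths and all data,*
$$\Lambda(\theta_2)\le\Lambda(\theta_1),\qquad S(\theta_2)+\gamma_2\le\max\{S(\theta_1)+\gamma_1,\;2\gamma_2\}.$$
*Hence for each $\eta$ there is $\bar\gamma\in[0,1/\eta]$ such that every $\gamma$-minimizer is unstable for $0<\gamma<\bar\gamma$ and stable for $\bar\gamma<\gamma\le1/\eta$.*

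The term $2\gamma_2$ is needed, because rescaling one layer against another has regularized curvature exactly $2\gamma$. The statement covers the full Hessian, and it holds across the jumps that the minimizer can make when $D\ge3$. The proof is in Appendix A.2.

### 3.2 Several Outputs and a Sharp Constant

Define
$$\kappa_D=\max_{0\le t\le1}\frac{1+t+\dots+t^{D-1}}{1+(D-1)t^D}.$$
Then $\kappa_2=(1+\sqrt2)/2$, and $\kappa_D\sim D/\ln D$ as $D\to\infty$.

**Theorem 3.2 (Largest Rise).** *Let the linear network have hidden widths at least $\min\{d,K\}$, and put $b=\gamma_1/\gamma_2$.*

1. *For all data, $\Lambda(\theta_2)\le D\min\{K,(1-b)^{-1}\}^{D-1}\,\Lambda(\theta_1)$.*
2. *For all data, $\Lambda(\theta_2)\le\kappa_D\,(1-b)^{1-D}\,(1+6D^{3/2}b^{1/4})\,\Lambda(\theta_1)$.*
3. *For each $\delta>0$ there are data with $d=3$, $K=2$, and a value $\gamma_2$, such that for all small enough $\gamma_1$ both $\Lambda(\theta_2)/\Lambda(\theta_1)$ and $S(\theta_2)/S(\theta_1)$ exceed $\kappa_D-\delta$.*
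4. *Every $\gamma$-minimizer with $\gamma\le\Lambda$ satisfies $|S-\Lambda|\le D^{5/2}\sqrt{\gamma\Lambda}$.*

By parts 2 and 3, the supremum of $\Lambda(\theta_2)/\Lambda(\theta_1)$ over all data and dimensions tends to exactly $\kappa_D$ as $b\to0$. Part 4 transfers the bounds to $S$ when $\gamma/\Lambda$ is small. The proof is in Appendix A.3.

### 3.3 One Hidden ReLU Layer

**Proposition 3.3.** *Let $f(\theta,x)=\sum_ja_j\phi(\langle w_j,x\rangle)$ with $a_j\in\mathbb R^K$ and any width. Suppose the multiset of inputs is invariant under $x\mapsto-x$. Then, for arbitrary labels, $\Lambda(\theta_2)\le4K\,\Lambda(\theta_1)$.*

The proof is in Appendix B.

## 4 Convolutional Networks Can Follow Any Curve

Consider a CNN on one-dimensional signals, with $D-1$ convolutional layers followed by a dense scalar output. The activation is the identity or the ReLU, and the numbers of hidden channels are arbitrary. We treat two types:

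- **Type (a):** any depth $D\ge2$, any filter size $k\ge2$, and stride $k$.
- **Type (b):** depth $D=2$, any filter size, stride one, and at least two input channels.

Let $c_y=\langle\theta,\nabla S\rangle$ be the alignment term of [1].

**Theorem 4.1 (Every Curve Occurs).** *Fix a CNN of type (a) or (b), a compact interval $\mathcal T\subset(0,\infty)$, a continuous $F:\mathcal T\to(0,\infty)$, and $\delta>0$. There is an input length such that, for every small enough $\gamma_0>0$, some finite data set has the following property. For all $t\in\mathcal T$, every $\gamma_0t$-minimizer satisfies*
$$|S-F(t)|<\delta,\qquad|\Lambda-F(t)|<\delta,\qquad|c_y-(2D-2)F(t)|<\delta .$$
*With the ReLU, the inputs can be taken invariant under $x\mapsto-x$.*

For example, increasing the weight decay by one percent can multiply the sharpness by a million, even with a single two-tap filter. On the same data, a fully connected linear network obeys Theorem 3.1.

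**Theorem 4.2 (Many Transitions).** *Take a two-layer linear CNN of type (a) with input length $k^2$. For each $\eta>0$, there are $k$ samples and $2^{k-2}+1$ increasing values of $\gamma$ in $(0,1/\eta)$ at which the minimizers are alternately all stable and all unstable.*

Both theorems are proved in Appendix C.

## 5 The Mechanism Is a Shared Gain

From now on, put
$$p=2/D,\qquad q=2-p.$$

In a fully connected linear network with end-to-end matrix $M$, the first layer exposes every input direction to the full gain of the layers above it, whether or not the predictor uses that direction. At a minimizer, $\Lambda$ is therefore within a factor $D$ of $\|M\|^q$ times the largest input variance. This ties curvature to a norm. Theorems 3.1 and 3.2 control what remains, which is the rotation of the singular vectors and the redistribution of the singular values.

In a CNN, different pixels can reach the output through disjoint sets of parameters, so each path has its own gain. Give one pixel the magnitude $\varepsilon^{-q/2}$, and let its path have the coefficient $\varepsilon\xi$. This path contributes $D|\xi|^q$ to the NTK but only $O(\varepsilon^p)$ to the objective. It can therefore dominate the curvature while leaving the other weights almost undisturbed.

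One sample then forces $\xi$ to track any chosen linear function of the other coefficients. As functions of $\gamma$, those coefficients are rich enough to approximate every continuous curve.

## 6 Implications

- **A critical weight decay need not be unique.** Theorem 3.1 justifies a single $\bar\gamma$ for one-output linear networks. In a CNN, stability of the minimizers at two values of $\gamma$ does not imply stability between them.
- **Alignment does not determine the trend.** The criterion of [1] compares $c_y$ with $c_y^{\rm crit}=\alpha/\gamma+\gamma$, where $\alpha=-\langle\nabla L,\nabla S\rangle$. At a stationary point $\nabla L=-\gamma\theta$, so $c_y^{\rm crit}-c_y=\gamma$ in every architecture. In Theorem 4.1, $c_y$ stays positive while $S$ rises and falls at will.
- **Function-space control depends on the architecture.** Proposition 3.3 and Theorem 4.1 separate MLPs from CNNs at the same depth, with the same activation and the same symmetry of the inputs.

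## 7 Limitations

**Minimizers rather than trajectories.** We do not prove that gradient descent reaches a global minimizer. We also do not describe the dynamics when the minimizer is unstable.

**Worst-case data and restricted models.** Our examples use ill-conditioned inputs, so they do not predict the CIFAR-10 curves of [1]. Biases, pooling and deeper ReLU MLPs are not covered.

**Nearby values of $\gamma$.** The constant $\kappa_D$ is optimal as $b\to0$. We do not know whether a bound independent of $K$ holds uniformly as $b\to1$.

## 8 Conclusion

More weight decay never increases the norm of the minimizer, but its effect on curvature depends on the architecture. In fully connected linear networks without a bottleneck, the top NTK eigenvalue is monotone for one output and can rise only by a bounded factor for several. In the CNNs studied here, it can follow any positive continuous curve at small $\gamma$, and so can the sharpness.

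## Appendix A. Fully Connected Linear Networks

### A.1 Setup and Known Facts

Let $\Sigma=\frac1n\sum_ix_ix_i^\top$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The loss does not depend on the restriction of $W_1$ to $\ker\Sigma$, and that restriction vanishes at a minimizer. We may therefore assume $\Sigma\succ0$.

Write $M=W_D\cdots W_1$, and let $M_0$ be the least-squares solution. Dropping a constant,
$$L=\tfrac12\|(M-M_0)\Sigma^{1/2}\|_F^2,\qquad E:=-\nabla_ML=(M_0-M)\Sigma .$$
For matrices, $\|\cdot\|$ is the operator norm and $\|M\|_p^p$ is the sum of the $p$-th powers of the singular values. We use two published facts.

- If the hidden widths are at least $\min\{d,K\}$, the least value of $\|\theta\|^2$ over factorizations of $M$ is $D\|M\|_p^p$ [14, 12]. So the matrix of a $\gamma$-minimizer minimizes $L+\frac\gamma p\|M\|_p^p$.
- For $0<p\le1$, $\|M+M'\|_p^p\le\|M\|_p^p+\|M'\|_p^p$ [18].

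Let $W_{>k}$ and $W_{<k}$ be the products of the layers above and below layer $k$. Stationarity reads $\gamma W_k=W_{>k}^\top EW_{<k}^\top$, which implies $W_kW_k^\top=W_{k+1}^\top W_{k+1}$. Hence there are a compact singular value decomposition $M=U\Delta V^\top$ and matrices $O_k$ with orthonormal columns such that
$$W_k=O_k\Delta^{1/D}O_{k-1}^\top,\qquad O_0=V,\quad O_D=U.$$
The equation for $k=1$ becomes
$$U^\top E=\gamma\Delta^{p-1}V^\top.\tag{2}$$
For a perturbation $X=(X_1,\dots,X_D)$,
$$R[X,X]=-2\sum_{k<l}\big\langle E,\;W_{>l}X_lW_{l-1}\cdots W_{k+1}X_kW_{<k}\big\rangle.\tag{3}$$

The NTK has the same nonzero spectrum as
$$\sum_{k=0}^{D-1}(MM^\top)^{(D-1-k)/D}\otimes\Sigma^{1/2}(M^\top M)^{k/D}\Sigma^{1/2},$$
where zeroth powers are identities. This matrix is block diagonal in an eigenbasis of $MM^\top$, and the top block dominates the others. With $\sigma=\|M\|$ we obtain, as in [9, Proposition 7],
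$$\Lambda=\lambda_{\max}\Big(\Sigma^{1/2}\sum_{k=0}^{D-1}\sigma^{2(D-1-k)/D}(M^\top M)^{k/D}\,\Sigma^{1/2}\Big),\qquad \lambda_1\sigma^q\le\Lambda\le D\lambda_1\sigma^q.\tag{4}$$

### A.2 Proof of Theorem 3.1

Let $K=1$ and $M=\beta^\top\ne0$. By (2), $\beta$ lies on the ridge path, as in [10]:
$$\beta=\beta(\mu):=(\Sigma+\mu I)^{-1}\Sigma M_0^\top,\qquad\gamma=\mu\,w(\mu),\qquad w(\mu):=\|\beta(\mu)\|^q .$$
Work in an eigenbasis of $\Sigma$. Put $v=\beta/\|\beta\|$ and $r_j=1/(\lambda_j+\mu)$. Let $\mathbb E$ denote the average over $j$ with weights $v_j^2$, and let $\bar r=\mathbb Er$. Differentiating in $\mu$ gives $\beta_j'=-r_j\beta_j$, so
$$w'=-qw\bar r,\qquad(v_j^2)'=-2v_j^2(r_j-\bar r).\tag{5}$$

Set $G=2/q=D/(D-1)\in(1,2]$. For $0\le\nu<h/2$, define
$$m=h-2\nu,\qquad N_j=h-\nu-w\lambda_j,\qquad g_j=m/N_j .$$
Let $C_h(\mu,\nu)$ be the condition that $N_1>0$ and $\mathbb Eg<G$. By the Schur complement, it is equivalent to
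$$(h-\nu)I-w\Sigma\succ\tfrac mG\,vv^\top.\tag{6}$$

**Lemma A.1.** *Consider a nonzero $\gamma$-minimizer with ridge parameter $\mu$. For $h>2\gamma$, we have $S+\gamma<h$ if and only if $C_h(\mu,\gamma)$ holds. For $h>0$, we have $\Lambda<h$ if and only if $C_h(\mu,0)$ holds.*

*Proof.* Here $W_k=s\,o_ko_{k-1}^\top$ with unit vectors $o_k$, where $o_0=v$, $o_D=1$ and $s=\|\beta\|^{1/D}$. Also $E=\gamma s^{2-D}v^\top$. Decompose each perturbation orthogonally as
$$X_k=c_k\,o_ko_{k-1}^\top+o_k\xi_k^\top+\zeta_ko_{k-1}^\top+X_k^\perp,$$
with $\xi_k\perp o_{k-1}$, $\zeta_k\perp o_k$, $X_k^\perp o_{k-1}=0$ and $o_k^\top X_k^\perp=0$.

Put $C=\sum_kc_k$ and $x=\xi_1+Cv$. The first-order change of $\beta$ is $s^{D-1}x$, so $\|JX\|^2=w\,x^\top\Sigma x$. The inner product in (3) equals $\gamma c_kc_l$, plus $\gamma\langle\xi_{k+1},\zeta_k\rangle$ when $l=k+1$. Therefore
$$\nabla^2L[X,X]=\Big[w\,x^\top\Sigma x-\tfrac\gamma G\langle v,x\rangle^2\Big]+\gamma\Big[\sum_k\big(c_k-\tfrac CD\big)^2-2\sum_{k<D}\langle\xi_{k+1},\zeta_k\rangle\Big].$$

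The second term depends only on the projection of $X$ onto the subspace $\{x=0\}$, and its largest eigenvalue is $\gamma$. The first depends only on the projection onto the orthogonal complement, where $\|X\|^2=\|x\|^2-\langle v,x\rangle^2/G$. Comparing the first term with $(h-\gamma)\|X\|^2$ gives (6) with $\nu=\gamma$. Comparing $\|JX\|^2$ with $h\|X\|^2$ gives (6) with $\nu=0$. ∎

**Lemma A.2.** *Let $\nu:[\mu_1,\mu_2]\to[0,h/2)$ be continuous. Suppose the interval splits into finitely many pieces, on each of which either*

- *(I) $\nu$ is constant, or*
- *(II) $\nu=\mu w$ and $\nu'\ge0$.*

*If $C_h(\mu,\nu(\mu))$ holds at $\mu_1$, then it holds at $\mu_2$.*

*Proof.* On pieces of type (I), $N_j'=qw\bar r\lambda_j$. On pieces of type (II), $N_j=h-w/r_j$ and $N_j'=w(q\bar r/r_j-1)$. Since $q\ge1$ and $\bar r\ge r_1$, we have $N_1'\ge0$ in both cases. Thus every $N_j$ stays positive.

Let $\Psi=\mathbb Eg$. It suffices to show that $\Psi'<0$ on each closed piece whenever $\Psi=G$, since there is then no first point at which $\Psi$ reaches $G$. When $\Psi=G$, we have $G_2:=\mathbb Eg^2\ge G^2$, and (5) gives
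$$\Psi'=\mathbb E[g']-2\,\mathbb E[gr]+2G\bar r.\tag{7}$$
Below we use $qG=2$.

*Type (I).* Put $g_0=m/(h-\nu)\in(0,1]$. Then $g_j>g_0$ and $w\lambda_j/m=1/g_0-1/g_j$. Hence
$$\mathbb E[g']=-q\bar r\,(G_2/g_0-G)\le-2\bar r\,(G/g_0-1).$$
Since $\mathbb E[gr]>g_0\bar r$, equation (7) gives
$$\Psi'<2\bar r\,(1-g_0)(1-G/g_0)\le0 .$$

*Type (II).* Here $m'=-2\nu'=-2w(1-q\mu\bar r)$ and $w/r_j=h-m/g_j$. Using $mg_j'=g_jm'-g_j^2N_j'$, we get
$$m\,\mathbb E[g']=Gm'-q\bar r\,(hG_2-mG)+wG_2,\qquad h\,\mathbb E[gr]=wG+m\bar r .$$
Put $\tau=m/h\in(0,1)$ and $\rho=h\bar r/w$. Then $\rho>1$, because every $N_j$ is positive. Also $\mu\bar r=\rho(1-\tau)/2$, so $\nu'\ge0$ means $\rho(1-\tau)\le G$.

Substituting in (7), and then using $G_2\ge G^2$ and $q\rho>1$, gives
$$\begin{aligned}\frac mw\Psi'&=2\rho(1+G\tau-\tau^2)-2G(1+\tau)-(q\rho-1)G_2\\&\le2\rho(1-\tau)(1+\tau-G)-G(2+2\tau-G).\end{aligned}$$
For fixed $\tau$, the last expression is affine in $\rho(1-\tau)\in[0,G]$. Its values at the two endpoints are $-G(2+2\tau-G)$ and $-G^2$. Both are negative. ∎

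*Proof of Theorem 3.1.* Suppose first that $\theta_2=0$. Then $\Lambda(\theta_2)=0$. By (3), the Hessian vanishes if $D\ge3$, and its quadratic form is odd in $X_1$ if $D=2$. Its spectrum is thus symmetric, and minimality bounds it below by $-\gamma_2$. So $S(\theta_2)\le\gamma_2$.

Otherwise (1) shows that both minimizers are nonzero and that their ridge parameters $\mu_i=\gamma_i/\|M_i\|^q$ satisfy $\mu_1<\mu_2$. Apply the two lemmas with $\nu\equiv0$ and any $h>\Lambda(\theta_1)$. This gives $\Lambda(\theta_2)<h$, and hence the first inequality.

For the second, take any $h>\max\{S(\theta_1)+\gamma_1,2\gamma_2\}$ and set
$$\nu(\mu)=\min\Big\{\gamma_2,\ \max_{\mu_1\le u\le\mu}u\,w(u)\Big\}.$$
The function $u\,w(u)$ is analytic, so it has finitely many intervals of monotonicity in $[\mu_1,\mu_2]$. Thus $\nu$ satisfies the hypothesis of Lemma A.2, and $\nu(\mu_i)=\gamma_i$. The lemmas give $S(\theta_2)+\gamma_2<h$.

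Finally, let $\bar\gamma$ be the infimum of the values $\gamma\le1/\eta$ that have a stable minimizer, or $1/\eta$ if there are none. ∎

### A.3 Proof of Theorem 3.2

Write $M_i,E_i,\sigma_i,\Lambda_i$ for the quantities at $\theta_i$. In parts 1 and 2 we may assume $M_2\ne0$.

**Part 1: exchanging one row.** By (1),
$$\sigma_2^p\le\|M_2\|_p^p\le\|M_1\|_p^p\le K\sigma_1^p.$$
Next, let $\Pi$ project onto a top left singular vector of $M_2$, and put
$$\tilde M_1=(I-\Pi)M_1+\Pi M_2,\qquad\tilde M_2=(I-\Pi)M_2+\Pi M_1 .$$
The loss is additive over orthogonal output directions, so $L(\tilde M_1)+L(\tilde M_2)=L(M_1)+L(M_2)$. By subadditivity,
$$\|\tilde M_1\|_p^p\le\|M_1\|_p^p+\sigma_2^p,\qquad\|\tilde M_2\|_p^p\le\|M_2\|_p^p-\sigma_2^p+\sigma_1^p .$$
Comparing each $M_i$ with $\tilde M_i$ and adding gives $0\le\gamma_1\sigma_2^p+\gamma_2(\sigma_1^p-\sigma_2^p)$. That is,
$$(1-b)\,\sigma_2^p\le\sigma_1^p.\tag{8}$$
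Part 1 follows from (4), since $q=(D-1)p$.

**Part 2: the constant $\kappa_D$.** If $b>1/D$, part 2 follows from part 1. Assume $b\le1/D$.

Rescaling inputs and labels multiplies $\gamma$, $S$ and $\Lambda$ by a common factor. We may thus assume $\lambda_1=1$ and $\max\{\sigma_1,\sigma_2\}=1$. Put $c=D-1$ and
$$Q_i=\lambda_{\max}\big(\Sigma^{1/2}(I+cM_i^\top M_i)\Sigma^{1/2}\big)\in[1,D].$$
For $t\in[0,1]$ we have $1+ct^D\le\sum_{k<D}t^k\le\kappa_D(1+ct^D)$. Apply this to the eigenvalues of $(M_i^\top M_i)^{1/D}$ in (4), and use (8):
$$\Lambda_2\le\kappa_DQ_2,\qquad\Lambda_1\ge\sigma_1^qQ_1\ge(1-b)^{D-1}Q_1 .$$
Since $Q_1\ge1$, it remains to prove that $\delta:=Q_2-Q_1\le6D^{3/2}b^{1/4}$. Assume $\delta>0$.

*The first residual is small.* Put $e=\|E_1\|$. Add to $M_1$ the outer product of a top singular pair of $E_1$, scaled by $\tau>0$. Optimality and subadditivity give
$$e\le\tfrac12\tau+\tfrac12D\gamma_1\tau^{p-1}.\tag{9}$$
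Write $M_2=U\Delta V^\top$ and $A=\gamma_2\Delta^{p-1}$. By (2) and $E_2=E_1+(M_1-M_2)\Sigma$,
$$\gamma_2\le\|A\|\le\|E_2\|\le e+2 .$$
Taking $\tau=1$ in (9) gives $e\le(1+\gamma_2)/2$. Hence $e\le3$ and $\gamma_2\le\|A\|\le5$. Taking $\tau=\sqrt b$ now gives $e\le3D\sqrt b$.

*Comparison of $Q_1$ and $Q_2$.* Put $B=Q_2\Sigma^{-1}-I\succ0$. By the definition of $Q_2$, the matrix $B-cM_2^\top M_2$ is positive semidefinite and singular. Also $cM_1^\top M_1\preceq Q_1\Sigma^{-1}-I\preceq(1-\delta/Q_2)B$. Hence
$$c\,\|M_2B^{-1/2}\|^2=1,\qquad c\,\|M_1B^{-1/2}\|^2\le1-\delta/Q_2.\tag{10}$$
Let $P=\Delta+A/Q_2$, a diagonal matrix with $\Delta\preceq P\preceq6I$. Equation (2) can be written as
$$U^\top M_0=\Delta V^\top+AV^\top\Sigma^{-1}=PV^\top+Q_2^{-1}AV^\top B .$$
Let $\omega=\|PV^\top B^{-1/2}\|$, and let $a$ be a corresponding unit left singular vector. Since $\|\Delta P^{-1}\|\le1$, equation (10) gives $\omega^2\ge1/c$. Moreover,
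$$a^\top U^\top M_0B^{-1}VPa=\omega^2+Q_2^{-1}a^\top APa\ge\omega^2 .$$

Now substitute $M_0=M_1+E_1\Sigma^{-1}$ on the left. The matrix $\Sigma^{-1}B^{-1}=(Q_2I-\Sigma)^{-1}$ has norm at most $1/\delta$. With (10), this yields
$$\omega^2\le\omega\sqrt{\frac{1-\delta/Q_2}{c}}+\frac{6e}\delta\le\Big(1-\frac\delta{2Q_2}\Big)\omega^2+\frac{6e}\delta .$$
Therefore $\delta^2\le12\,Q_2\,c\,e\le36D^3\sqrt b$, as required.

**Part 3: the constant is approached.** Let $t$ attain the maximum defining $\kappa_D$, and put $s=t^{D/2}$. Take
$$M_0=\begin{pmatrix}1&0&0\\0&s&\sqrt{1-s^2}\end{pmatrix},\qquad\Sigma=\operatorname{diag}(\varepsilon,1,\varepsilon^3),\qquad\gamma_2=\varepsilon^2,\qquad\gamma_1\le\varepsilon^4,$$
and let $\varepsilon\to0$. Comparison with $M_0$ gives $\varepsilon^3\|M_1-M_0\|_F^2=O(\varepsilon^4)$, so $M_1\to M_0$ uniformly in $\gamma_1$.

Let $M_*$ be $M_0$ with its third column set to zero. Comparison with $M_*$ gives
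$$L(M_2)+\tfrac{\varepsilon^2}p\|M_2\|_p^p\le\tfrac12\varepsilon^3+\tfrac{\varepsilon^2}p\|M_*\|_p^p .$$
So $M_2$ is bounded, its first two columns converge to those of $M_*$, and $\limsup\|M_2\|_p^p\le\|M_*\|_p^p$. A nonzero third column would weakly increase both singular values and strictly increase one. Hence $M_2\to M_*$.

By (4), $\Lambda_1\to1+(D-1)t^D$ and $\Lambda_2\to\sum_{k<D}t^k$. Since $E_i\to0$ and the layers are bounded, (3) shows that $S(\theta_i)$ has the same limits.

**Part 4: the Hessian and the NTK.** Normalize $\lambda_1=\sigma=1$, so that $1\le\Lambda\le D$ and $\gamma\le D$. By (3),
$$|R[X,X]|\le2\|E\|\sum_{k<l}\|X_k\|_F\|X_l\|_F\le(D-1)\|E\|\,\|X\|^2 .$$
Inequality (9) applies to this minimizer. With $\tau=\sqrt{\gamma/D}\le1$ it gives $\|E\|\le D^{3/2}\sqrt\gamma$. Weyl's inequality completes the proof. ∎

**The size of $\kappa_D$.** For $D=2$ the maximum is at $t=\sqrt2-1$. In general, put $z=t^D$. The choice $z=1/(D\ln D)$ gives the value $(1+o(1))D/\ln D$. For the upper bound, the ratio is at most $1/z\le D/\ln D$ when $z\ge(\ln D)/D$. Otherwise it is at most $1/(1-z^{1/D})\le(1+o(1))D/\ln D$.

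## Appendix B. Proof of Proposition 3.3

Let $A$ have columns $a_j$. Rescaling each neuron shows that $\|a_j\|=\|w_j\|$ at a minimizer, so $\|A\|^2\ge\|\theta\|^2/(2K)$. A perturbation $\dot\theta$ changes the output at the rate
$$\dot f(x)=\sum_j\phi'(\langle w_j,x\rangle)\,(\dot a_jw_j^\top+a_j\dot w_j^\top)x .$$

We have $\phi'(z)+\phi'(-z)=1$, and so $\phi'(z)^2+\phi'(-z)^2\le1$. By symmetry of the inputs, the $j$-th summand has empirical $L^2$ norm at most $\sqrt{\lambda_1/2}\,\|(a_j,w_j)\|\,\|(\dot a_j,\dot w_j)\|$. Cauchy–Schwarz gives $\Lambda\le\lambda_1\|\theta\|^2/2$.

For the lower bound, let $u$ be a top unit left singular vector of $A$, and let $v$ be a top unit eigenvector of $\Sigma$. Take $\dot a_j=0$ and $\dot w_j=\langle u,a_j\rangle v$, so that $\|\dot\theta\|=\|A\|$. The odd part of $\langle u,\dot f(x)\rangle$ is $\frac12\|A\|^2\langle v,x\rangle$, and it is orthogonal to the even part. Thus $\Lambda\ge\lambda_1\|A\|^2/4$, and
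$$\frac{\lambda_1\|\theta\|^2}{8K}\le\Lambda\le\frac{\lambda_1\|\theta\|^2}2 .$$
Now apply (1). ∎

## Appendix C. Convolutional Networks

### C.1 Setup and Reduction to Blocks

In this appendix $\phi$ is either activation. We use inputs that vanish except at certain designated pixels. For the ReLU, their values are nonnegative. We choose the pixels so that
$$f=\sum_j\langle\beta_j,z_j\rangle,\qquad\beta_j=V^j_D\,\phi\big(V^j_{D-1}\cdots\phi(V^j_1)\big).\tag{11}$$
Here $z_j$ lists the pixel values of *block* $j$, $V_1^j$ is a column vector, and different blocks have disjoint parameters.

*Type (a).* The positions of the last hidden layer have disjoint receptive fields. Assign each position to a block $j\le k$. In its field, designate the pixel reached through tap $j$ in every layer, in the first input channel. There are no biases, so zero pixels produce zero activations. Thus (11) holds, with $V^j_l$ the weights of tap $j$ in layer $l<D$, and $V_D^j$ the dense weights of the positions in block $j$.

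*Type (b).* Designate pixels at distance at least the filter size from each other and from the boundary. Put those of block $j\in\{1,2\}$ in input channel $j$. Each window contains at most one designated pixel. Thus (11) holds, with $V_1^j$ listing all filter weights for input channel $j$, and each row of $V_2^j$ listing the dense weights of the windows that contain one pixel.

In both cases, the remaining parameters do not affect $L$.

Let $Z$ and $y$ be the matrix of pixel values and the vector of labels, each divided by $\sqrt n$. Define
$$\Phi_\gamma(\beta)=\tfrac12\|Z\beta-y\|^2+\tfrac\gamma p\sum_j\|\beta_j\|^p .$$

**Lemma C.1.** *At every $\gamma$-minimizer, $\beta$ minimizes $\Phi_\gamma$ and $\|R\|\le(D-1)\gamma$. The Jacobian of $\beta_j$ has squared norm $D\|\beta_j\|^q$.*

*Proof.* We have $\|\beta_j\|\le\prod_l\|V_l^j\|_F$. By the AM–GM inequality, the parameters of block $j$ have squared norm at least $D\|\beta_j\|^p$. Equality is attained for every $\beta_j$ by using one unit in each hidden layer. So $\beta$ minimizes $\Phi_\gamma$, and every layer of block $j$ has Frobenius norm $s=\|\beta_j\|^{1/D}$.

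With frozen gates, $\beta_j$ is multilinear in the layers, with norm at most one. Its first derivative therefore has norm at most $\sqrt D\,s^{D-1}$, and Euler's identity gives equality in the radial direction. Its second derivative has norm at most $(D-1)s^{D-2}$.

The matrix $R$ is block diagonal. Block $j$ is this second derivative contracted with $\nabla_{\beta_j}L$. If $\beta_j\ne0$, stationarity of $\Phi_\gamma$ gives $\|\nabla_{\beta_j}L\|=\gamma s^{2-D}$. If $\beta_j=0$ and $D=2$, it gives $\|\nabla_{\beta_j}L\|\le\gamma$. If $\beta_j=0$ and $D\ge3$, the second derivative vanishes. In each case the block has norm at most $(D-1)\gamma$. ∎

### C.2 Turning a Coefficient into Curvature

Let $\psi$ be continuous on $\mathcal T$. Say that an affine function $\ell$ *reads $\psi$ to accuracy $\delta$* from $(Z,y)$ if
$$|\ell(\beta)-\psi(t)|<\delta\quad\text{for all }t\in\mathcal T\text{ and all minimizers }\beta\text{ of }\Phi_t .$$
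The function $\Phi_t(\beta)$ is jointly continuous, and it is coercive in $\beta$ uniformly over $\mathcal T$. By compactness, the same inequality then holds whenever $\Phi_t(\beta)-\min\Phi_t$ is below some positive constant.

**Lemma C.2 (Read-Out).** *Suppose $\ell$ reads $\psi$ to accuracy $\delta$. For each $\gamma_0\in(0,1]$, one can rescale the labels and append one scalar block and one sample so that the following holds. For all $t\in\mathcal T$, every $\gamma_0t$-minimizer has both $S$ and $\Lambda$ equal to $D|\xi|^q+O(\sqrt{\gamma_0})$, for some $\xi$ with $|\xi-\psi(t)|\le\delta+O(\sqrt{\gamma_0})$. The constants depend only on $Z,y,\ell,D$ and $\mathcal T$.*

*Proof.* Multiply the old labels by $\gamma_0^{1/q}$, and write the old coefficients as $\gamma_0^{1/q}\hat\beta$. The new pixel is zero in all old samples. Choose the new sample so that its normalized residual is
$$\varepsilon^{-q/2}\big(\beta_{\rm new}-\varepsilon\,\ell(\hat\beta)\big).$$
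With $\beta_{\rm new}=\varepsilon\xi$ and $p+q=2$, the reduced objective at $\gamma=\gamma_0t$ is exactly
$$\gamma_0^{2/q}\,\Phi_t(\hat\beta)+\varepsilon^p\Big[\tfrac12\big(\xi-\ell(\hat\beta)\big)^2+\tfrac{\gamma_0t}p|\xi|^p\Big].\tag{12}$$

Fix $\gamma_0$ and let $\varepsilon\to0$. The bracket is nonnegative, and it is bounded when $\hat\beta$ minimizes $\Phi_t$ and $\xi=0$. So every minimizer of (12) has $\Phi_t(\hat\beta)\le\min\Phi_t+o(1)$, uniformly in $t$. For small $\varepsilon$, therefore, $\hat\beta$ lies in a bounded set independent of $\gamma_0$, and $|\ell(\hat\beta)-\psi(t)|<\delta$.

Comparing $\xi$ with the choice $\xi=\ell(\hat\beta)$ gives $(\xi-\ell(\hat\beta))^2\le\frac{2\gamma_0t}p|\ell(\hat\beta)|^p=O(\gamma_0)$.

By Lemma C.1, the part of $J$ belonging to the new block has rank at most one and squared norm
$$\varepsilon^{-q}D|\beta_{\rm new}|^q=D|\xi|^q.$$
The new sample has entries $-\varepsilon^{p/2}\gamma_0^{-1/q}\nabla\ell$ in the old pixels, and these tend to zero with $\varepsilon$. The old blocks have $\|\beta_j\|^q=O(\gamma_0)$, so their part of $J$ has norm $O(\sqrt{\gamma_0})$. Finally, $\|R\|=O(\gamma_0)$. ∎

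### C.3 Proof of Theorem 4.1

**Part 1: one block can read every continuous function.** Consider the scalar problem $\frac12(s-Y)^2+\frac tp|s|^p$ for $t\in\mathcal T$. Any minimizer satisfies $(s-Y)^2\le2tY^p/p$. Fix $Y$ so large that this forces $s\ge Y/2$, and that the objective is strictly convex on $[Y/2,\infty)$.

The minimizer $s(t)$ is then unique, positive and continuous. It is nonincreasing by the argument for (1). Hence $\mu(t)=t\,s(t)^{-q}$ is continuous and strictly increasing.

The functions $\mu\mapsto1/(\lambda+\mu)$, with $\lambda>0$, span a dense subspace of $C(\mu(\mathcal T))$. Indeed, differentiating in $\lambda$ puts every positive power of $1/(1+\mu)$ in the closed span, and the Weierstrass theorem applies. So for any continuous $\psi$ and any $\delta'>0$, there are $a_i\in\mathbb R$ and $\lambda_i>0$ with
$$\Big|\sum_{i=1}^m\frac{a_i}{\lambda_i+\mu(t)}-\psi(t)\Big|<\frac{\delta'}2\quad\text{on }\mathcal T.$$

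Take a single block with coordinates $(\beta^0,\dots,\beta^m)$ and the data
$$Z=\operatorname{diag}\big(1,\sqrt{\lambda_1},\dots,\sqrt{\lambda_m}\big),\qquad y=\big(Y,\,-\nu a_1/\sqrt{\lambda_1},\,\dots,\,-\nu a_m/\sqrt{\lambda_m}\big).$$
At $\nu=0$ the unique minimizer of $\Phi_t$ is $(s(t),0,\dots,0)$. By compactness, all minimizers converge to it as $\nu\downarrow0$, uniformly in $t$. Stationarity gives
$$\beta^i=\frac{-\nu a_i}{\lambda_i+t\|\beta\|^{-q}}\qquad(i\ge1).$$
Thus $\ell(\beta)=-\nu^{-1}\sum_{i\ge1}\beta^i$ reads $\psi$ to accuracy $\delta'$ once $\nu$ is small.

**Part 2: sharpness and NTK.** Apply Part 1 to $\psi=(F/D)^{1/q}$, and then apply Lemma C.2. Choosing first $\delta'$ and then $\gamma_0$ small makes $S$ and $\Lambda$ as close to $F(t)$ as we wish.

Only two blocks are used, and the input length depends only on $m$ and the architecture. Since $Z\ge0$ and $\nabla\ell\le0$ entrywise, all pixel values are nonnegative. So the construction is valid for both activations.

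**Part 3: alignment.** By the proof of Lemma C.2, the Hessian is within $O(\sqrt{\gamma_0})$ of a rank-one matrix whose nonzero eigenvalue is close to $F(t)>0$. Its top eigenvalue is therefore simple. Let $u$ be the unit eigenvector.

Put $B=\frac1n\sum_iy_i\nabla^2f(\theta,x_i)$, with the unnormalized labels. The matrices $\nabla^2L+B$ and $B$ are homogeneous in $\theta$, of degrees $2D-2$ and $D-2$. Euler's identity gives
$$c_y=(2D-2)S+D\,u^\top Bu .$$
Since $\ell$ is linear, the new sample has label zero. The old labels and coefficients are $O(\gamma_0^{1/q})$. The second-derivative bound in the proof of Lemma C.1 then gives $\|B\|=O(\gamma_0^{1/q}\gamma_0^{(1-p)/q})=O(\gamma_0)$. This proves the claim about $c_y$.

**Part 4: symmetric inputs.** Let $\phi$ be the ReLU. At a minimizer, each $V_1^j$ is entrywise nonnegative, and the columns of $V_2^j$ that correspond to its zero entries vanish. Otherwise, setting the offending weights to zero would lower the norm without changing the loss. Consequently, both the output and its Jacobian vanish at every $-x_i$.

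Append the samples $(-x_i,0)$, and multiply all inputs and labels by $\sqrt2$ to offset the doubling of $n$. The added loss is nonnegative and vanishes at all previous minimizers, so the set of minimizers is unchanged. The added samples have zero label, residual and Jacobian there. Hence $S$, $\Lambda$ and $c_y$ are unchanged. ∎

### C.4 Proof of Theorem 4.2

Here $p=q=1$ and pixel values may have either sign. There are $k$ positions, which we use as $k$ scalar blocks. On $\mathcal T=[1,2]$ define
$$\psi_0(t)=t-1,\qquad\psi_{r+1}=2\psi_r-4\big(\psi_r-\tfrac12\big)_+ .$$
These are the iterates of the tent map. Thus $\psi_r$ takes values in $[0,1]$, and it alternates between $0$ and $1$ at the points $t=1+i2^{-r}$, $0\le i\le2^r$.

We claim that $t$ and $\psi_r$ can both be read, to any accuracy, from one data set with $r+1$ scalar blocks and $r+1$ samples. For $r=0$, take $\Phi_t=\frac12(\beta-2)^2+t|\beta|$, whose minimizer is $2-t$.

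For the inductive step, let $\ell$ read $t+\psi_r-\frac12$, which is at least $\frac12$. Append a block and a sample as in (12), with $\gamma_0=1$. For small $\varepsilon$, the old read-outs keep their accuracy. Minimizing (12) over $\xi$ gives
$$\xi=\big(\ell(\hat\beta)-t\big)_+,$$
which approximates $(\psi_r-\frac12)_+$. Since $\xi=\beta_{\rm new}/\varepsilon$ is linear in the coefficients, $\psi_{r+1}$ can be read as well.

Take $r=k-2$, and apply Lemma C.2 to $\psi=(\frac12+\psi_r)/\eta$, with high accuracy and small $\gamma_0$. This uses $k$ blocks and $k$ samples. At the values $\gamma=\gamma_0(1+i2^{-r})$, every minimizer has $S+\gamma$ close to $1/\eta$ for even $i$ and close to $3/\eta$ for odd $i$. These minimizers are stable and unstable, respectively. ∎
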